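# Counterfactual Accuracy of Graph Neural Networks and Policy Enhancement without Neighborhood Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) fitted to a network experiment is often used to evaluate treatment policies that the experiment never came close to running. A node of degree $d$ has all its neighbors treated with probability $p^d$, so the usual overlap condition fails at the hubs of a social network. Ma and Tresp (2021) derive policy regret bounds by assuming that counterfactuals can nevertheless be estimated at a polynomial rate. We determine when this is possible. For mean-aggregation GNNs of any depth with analytic activations, a power of the factual prediction error bounds the error under all treatment assignments simultaneously. The bound depends on the supply of small neighborhoods and on a measure of short cycles, but not on the maximal degree. It leads to polynomially small policy regret on scale-free random networks. The proof continues the response analytically in the topology of the graph, using a random thinning based on Abel's binomial identity. We also prove converse results. With ReLU activations, without a response shared between nodes, or without nodes of low degree, no learner attains a polynomial rate.

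## 1 Introduction

Under interference, the outcome of a unit depends on how its contacts are treated. A common approach to policy design is to fit an outcome model to one experiment and then maximize the predicted welfare. Ma and Tresp (2021) do this with GNNs, and their experiments show that the resulting policy is only as good as the model's counterfactual predictions.

The training loss measures something else, namely accuracy under the experimental assignment. A change of measure between the two costs a factor exponential in the size of a neighborhood. With $n$ units, it is therefore useless beyond degree $O(\log n)$. Discarding the nodes above this degree in a power-law network leaves a bias that decays only as a power of $1/\log n$.

We show that this barrier can be passed. A GNN applies the same rule at every node, and the experiment explores small neighborhoods completely. If the rule is analytic, its values on small neighborhoods determine its values on arbitrarily large ones in a stable way.

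### 1.1 Related Work

Weighting estimators (Aronow and Samii, 2017) and the regret bounds of Viviano (2019) need the target exposures to have adequate probability. Ogburn et al. (2024) pool this requirement over nodes, for known summary functions. Cortez-Rodriguez et al. (2023) replace it by interactions of order $\beta$, with variance $O(d_{\max}^{2\beta+2}/(np^\beta))$. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for unit-specific outcomes when the design can be chosen. Inference with GNNs typically rests on high-level rate conditions (Leung and Loupos, 2022; Wu and Xiao, 2026). In graph learning, ReLU networks need not generalize to unseen local patterns (Yehudai et al., 2021). Transferability bounds (Keriven et al., 2020) decay polynomially in the degree, which here would mean polynomially in $1/\log n$.

Several of our ingredients are known. Extrapolation in an inverse sample size underlies the generalized jackknife (Schucany et al., 1971) and the small-range argument of Zhandry (2012). Cortez et al. (2022) extrapolate in the treatment probability. Polyanskiy et al. (2017) obtain statistical rates by analytic continuation. Nacu and Peres (2005) connect analyticity with fast simulation. Our thinning law is a quasi-binomial distribution (Consul, 1974). What is new, to our knowledge, is a deformation of the whole neighborhood along which deep mean aggregation is analytic, and its causal consequences.

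### 1.2 Notations and Previous Approaches

Let $\mathcal G$ be an undirected graph on $n$ nodes with degrees $d_i\ge d_0\ge1$. Loops and parallel edges are allowed in the upper bounds. Node $i$ has covariates $X_i$, a binary treatment $T_i$, and a *mark* $Z_i=(X_i,T_i)$. We write $(x)_k=x(x-1)\cdots(x-k+1)$. Constants $C$ may change from line to line.

Let $f_i(X,T)$ be the mean outcome of node $i$. The factual risk of a model $\hat f$ is
$$\mathcal E=\frac1n\sum_{i=1}^n\mathbb E\big(\hat f_i(X,T)-f_i(X,T)\big)^2 .$$
For a fitted model, the expectation is over a fresh draw of the marks. Claim 1 of Ma and Tresp concerns this risk. Their regret bounds use a separate assumption, (ES), that effect estimates have error $O(n^{-\zeta})$ uniformly over policies. The bounds also contain a term of order $d_{\max}/\sqrt n$.

**Contributions.** First, we prove that factual accuracy implies uniform counterfactual accuracy (Theorem 1). Second, we construct a policy learner that needs neither (ES) nor a fitted GNN (Theorem 2). Third, we give lower bounds on every simple graph (Theorem 3). Last, we deduce a necessary and sufficient condition for polynomial regret on scale-free networks (Section 4).

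## 2 Counterfactual Error of GNN-based Estimators

### 2.1 Structural Equation Model

Fix a range of interference $L\in\{1,2,\dots,\infty\}$. If $L=\infty$, we take $d_0=1$. The *unfolding* $\mathcal T_i$ is the rooted tree of non-backtracking walks from $i$ of length at most $L$. Each tree node is a *copy* of the endpoint of its walk and carries the same mark. At depth less than $L$, it also has the same degree. A message-passing network with $L$ layers has the same output at $i$ as at the root of $\mathcal T_i$.

**Definition 1.** A *sampler* is a randomized procedure that runs on a locally finite, marked, rooted tree. Initially it has discovered only the root. In one step it selects a discovered node of depth less than $L$ and receives a uniformly random neighbor of that node. It sees the discovered subtree and its marks, but it is not told any degrees. It stops after $Q$ steps with an output in $[-1,1]$. Its *response* $f$ is its expected output, as a function of the marked tree.

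For a nonincreasing sequence $a=(a_m)_{m\ge0}$ in $[0,1]$, let $\mathcal F(a)$ contain the responses of samplers with $\Pr(Q>m)\le a_m$ on every marked tree. The outcomes are
$$Y_i=f_i(X,T)+\epsilon_i,\qquad f_i(X,T)=f(\mathcal T_i),\qquad f\in\mathcal F(a).$$
The noises are i.i.d. standard Gaussian and independent of the marks. No smoothness in the covariates is required.

### 2.2 Graph Neural Networks

Consider the 1-GNN architecture used by Ma and Tresp:
$$h_i^{0}=\Phi(Z_i),\qquad h_i^{\ell}=\sigma\Big(W_1^\ell h_i^{\ell-1}+W_2^\ell\operatorname*{mean}_{j\sim i}h_j^{\ell-1}+b^\ell\Big). \tag{1}$$
Here $\Phi$ is any measurable map with coordinates in $[-1,1]$. Each row of $(W_1^\ell,W_2^\ell,b^\ell)$ has $\ell_1$ norm at most $B$.

**Proposition 1.** *Let $\sigma$ be real analytic and $L<\infty$. There are $M,K<\infty$ and $\rho>1$, depending only on $\sigma,B,L$, such that every coordinate of $h^L/M$ lies in $\mathcal F(a)$ with $a_m=\min\{1,K\rho^{-m}\}$.*

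The proof is in Appendix A. It covers tanh, sigmoid, softplus and GELU networks of any width. Linear readouts are covered because $\mathcal F(a)$ is convex and symmetric.

Other familiar models also fit after scaling. The linear and quadratic first-order simulation models of Ma and Tresp have $a_2=0$. The linear-in-means equilibrium $f_i=(1-\beta)\Phi(Z_i)+\beta\operatorname{mean}_{j\sim i}f_j$, with $0<\beta<1$, is sampled by a geometrically stopped walk. It has $L=\infty$ and $a_m\le\beta^m$.

### 2.3 Two Network Parameters

**Small neighborhoods.** Let $\mathbb H$ be the set of finite rooted trees of depth at most $L$, up to isomorphism, whose nodes of depth less than $L$ have degree at least $d_0$. Node $i$ *hosts* $H\in\mathbb H$ if $\mathcal T_i\cong H$ and $\mathcal T_i$ contains no two copies of one node. Let $N_H$ be the largest number of hosts of $H$ whose unfoldings involve disjoint sets of nodes. Fix $c\in(0,1)$ and put
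$$N=\min_{H\in\mathbb H}\ c^{-|H|}(N_H+1).$$
Thus every shape with $s$ nodes occurs at least $Nc^s-1$ times. Only shapes with $O(\log n)$ nodes matter.

**Short cycles.** Order the children of every node of $\mathcal T_i$ independently and uniformly at random. The root has rank $0$, and the $k$-th child of $u$ has rank $\operatorname{rank}(u)+k$. At most $2^s$ nodes have rank at most $s$. Let $\kappa_s(i)$ be the probability that two of them are copies of one node, and put
$$\kappa(i)=\sum_{s\ge1}8^{-s}\kappa_s(i),\qquad \bar\kappa=\frac1n\sum_i\kappa(i).$$
This counts only cycles that a few random steps are likely to find. Section 4 shows that power-law random graphs have $N\ge n$ and polynomially small $\bar\kappa$.

### 2.4 Error Bound

**Assumption 1.**

- (EX) Exponential sampling tail: $a_m\le K\rho^{-m}$ for some $\rho>1$.
- (IC) Independent covariates: the $X_i$ are i.i.d., with an arbitrary law.
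- (UP) Unit-level positivity: $\Pr(T_j=1\mid X,T_{-j})\in[p_*,1-p_*]$ for all $j$, where $p_*>0$.

Condition (UP) allows observational data with unknown propensities.

**Theorem 1.** *There are $C<\infty$ and $\theta\in(0,1]$, depending only on $K,\rho,L,d_0,c,p_*$, such that the following hold for every network and all $f,\hat f\in\mathcal F(a)$.*

*(i) Under Assumption 1, every node $i$ satisfies*
$$\mathbb E\max_{t\in\{0,1\}^n}\big(\hat f_i(X,t)-f_i(X,t)\big)^2\le C\Big(\frac{n\mathcal E+1}{N}+\kappa(i)\Big)^{\theta}.$$

*(ii) Assume (EX). Suppose that marks take finitely many values, each with conditional probability at least $p_*$ given the other marks. Then, with no condition on independence or cycles,*
$$\max_{i,x,t}\big(\hat f_i(x,t)-f_i(x,t)\big)^2\le C\Big(\frac{n\mathcal E+1}{N}\Big)^{\theta}.$$

*Proof outline.* We construct random subtrees $\mathcal T_{i,z}$, $z\in[0,1]$, that are small for $z$ near $0$ and equal $\mathcal T_i$ at $z=1$. The expected squared error on $\mathcal T_{i,z}$ is analytic in $z$, uniformly in the degrees. Near $0$ it is controlled by the factual risk at the hosts. Analytic continuation carries this control to $z=1$. The full proof is in Appendices B–D.

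When $N\ge n$ and $\bar\kappa$ is polynomially small, any polynomial rate for prediction therefore gives a polynomial rate for all counterfactuals. This is the kind of guarantee that (ES) postulates. It includes the contrast between treating only $i$ and treating nobody.

It also controls plug-in optimization. Maximize $\sum_i\hat f_i(X,t)$ over any feasible set of assignments, such as one given by a capacity constraint. The loss in average outcome relative to the best feasible assignment is at most $\frac2n\sum_i\max_t|\hat f_i-f_i|$. By (i) and Jensen's inequality, its expectation is at most $C((n\mathcal E+1)/N+\bar\kappa)^{\theta/2}$.

## 3 Intervention Policy on Graph

From now on, the covariates are i.i.d. and the data come from one experiment with independent Bernoulli$(p)$ treatments. Put $p_*=\min\{p,1-p\}$. A policy $\pi$ treats each node $j$ independently with probability $\pi(X_j)\in[0,1]$, so deterministic policies are included. We use the mean outcome as the utility, which avoids the empty-graph baseline of Ma and Tresp:
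$$S(\pi)=\frac1n\sum_i\mathbb E_\pi f_i(X,T),\qquad \mathcal R(\hat\pi)=\sup_{\pi\in\Pi}S(\pi)-S(\hat\pi).$$

**Assumption 2.** (PC) Policy complexity: $\Pi$ is countable. For some $v\ge1$, its covering numbers satisfy $\log\mathcal N(\varepsilon,\Pi,L^2(\mu))\le v\log(e/\varepsilon)$ for all finitely supported probability measures $\mu$ and all $\varepsilon\le1$.

This holds with $v$ of the order of $\log|\Pi|$ or of the VC dimension.

**Theorem 2.** *Under (EX) and (PC), there is a learner $\hat\pi$ such that, on every network and for every $f\in\mathcal F(a)$,*
$$\mathbb E\,\mathcal R(\hat\pi)\le C\Big(\sqrt{v/N}+\bar\kappa\Big)^{\theta}.$$
*Here $C$ and $\theta\in(0,1]$ depend only on $K,\rho,L,d_0,c,p$. Moreover, $\theta\ge1-C'/\log\rho$, where $C'$ depends only on $L,d_0,c,p$. If $a_m=0$ for some $m$, one can take $\theta=1$, with $C$ depending on $m$.*

*Proof outline.* Inverse probability weighting at the hosts estimates the welfare of the thinned trees for small $z$. We extrapolate to $z=1$ and maximize over $\Pi$. The learner and the full proof are in Appendix E.

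The bound involves neither the width of the true GNN nor the dimension of the covariates.

For the converse, let $R^*(\mathcal F)$ be the minimax expected regret, where the worst case is over $f\in\mathcal F$ and the covariate law. Let $F(x)$ be the fraction of nodes of degree at least $x$.

**Theorem 3.** *Let $\mathcal G$ be any simple graph, and let $\Pi$ contain the policies that treat everybody and nobody.*

*(a) For every $a$ and every $m\ge1$,*
$$R^*(\mathcal F(a))\ge\tfrac18F(m^2)\min\{a_m,(4np^m)^{-1/2}\}.$$

*(b) Let $\mathcal F_{\rm ReLU}$ consist of one layer (1) with three ReLU units and a linear readout, all with $\ell_1$ norms at most $4$. With $M=\lceil2(1-p)^{-2}\log(4n)\rceil$,*
$$R^*(\mathcal F_{\rm ReLU})\ge F(8M)/(16M).$$

*(c) Let $a_m=\rho^{-m}$ and $D\ge\max\{55,\log^2(4n)\}$. Suppose that the nodes of degree at least $D$ may follow a different member of $\mathcal F(a)$ than the other nodes. Then the minimax regret is at least*
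$$\tfrac14F(D)\,(2\rho)^{-2-2\log(4n)/\log D}.$$

The proof is in Appendix F. If all degrees are at least $D$, part (c) applies to $\mathcal F(a)$ itself. Polynomial rates are then impossible, and for $D=n^{\Omega(1)}$ so is consistency. Nodes of low degree are therefore indispensable.

## 4 Scale-free Networks

**Proposition 2.** *Consider degree sequences with minimum $d_0$ and bounded mean. Suppose that for some $c_0>0$, at least $c_0^jn$ nodes have degree $j$ whenever $d_0\le j\le\log n$. Then there is $c>0$ such that the configuration model has $N\ge n$ with probability tending to one. Moreover, $\mathbb E\bar\kappa\le2d_{\max}/n$ for $n\ge8$.*

The proof is in Appendix G. The proposition applies to the power laws $d_i\approx d_0(n/i)^{1/(\tau-1)}$ for all $\tau>2$, and Theorem 2 then gives polynomial regret. This includes $2<\tau\le3$, where $d_{\max}/\sqrt n$ does not tend to zero. For $\tau>3$, the configuration model is simple with probability bounded away from zero (Janson, 2009). The uniform simple graph then has $N\ge n$ and $\bar\kappa\le n^{-1/2}$ with probability tending to one.

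Call a sequence of simple graphs, one for each large $n$, *scale-free* if there are $c,\gamma,b>0$ with
$$N\ge n^\gamma,\qquad\bar\kappa\le n^{-\gamma},\qquad F(x)\ge x^{-b}\quad(2\le x\le n^\gamma).$$

**Corollary 1.** *Fix a scale-free sequence and a class $\Pi$ that satisfies (PC) and contains both constant policies.*

1. *$R^*(\mathcal F(a))=O(n^{-\zeta})$ for some $\zeta>0$ if and only if $a_m$ decays exponentially.*
2. *Networks (1) with an analytic activation have polynomial minimax regret. With ReLU, it is $\Omega((\log n)^{-b-1})$.*
3. *If $a_m=\rho^{-m}$ but the response may differ between nodes, the minimax regret is at least $\exp(-C\sqrt{\log n})$.*
4. *Suppose that $N\ge n$, $\bar\kappa\le n^{-1/2}$, and $a_m=\rho^{-m}$ with $\rho\ge2$. There are $c_1,c_2>0$, independent of $\rho$, such that for large $n$,*
$$n^{-1/2+c_1/\log\rho}\le R^*(\mathcal F(a))\le n^{-1/2+c_2/\log\rho}.$$

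*Proof.* All upper bounds follow from Theorem 2 and Proposition 1.

For item 1, apply Theorem 3(a) with $m=\lceil\log(4n)/\log(1/p)\rceil$. A rate $n^{-\zeta}$ forces $a_m\le Cm^{2b}p^{\zeta m}$, and every large $m$ arises from some $n$.

Item 2 follows from Theorem 3(b). Item 3 follows from Theorem 3(c) with $D=\exp\sqrt{\log n}$.

For item 4, take the least $m$ with $4np^m\rho^{-2m}\le1$. Up to a polylogarithmic factor, Theorem 3(a) gives the lower bound $n^{-\zeta}$ with $\zeta=\log\rho/(2\log\rho+\log(1/p))$. ∎

Item 3 shows a provable benefit of weight sharing. No method that remains valid for node-specific responses can match the polynomial rate.

## 5 Conclusion

For analytic mean-aggregation GNNs, positivity for individual treatments can replace positivity for whole neighborhoods, provided the network has enough small neighborhoods. For the same architecture with ReLU activations, it cannot.

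The results have limits. The best exponent is located only as precisely as in Corollary 1, and our $\theta$ can be very small when $\rho$ is close to $1$. That hubs and peripheral nodes follow one rule is a substantive assumption, although Theorem 3(c) shows that it cannot simply be dropped. Sum aggregation and symmetric degree normalization are not covered.

## References

- Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference. *Ann. Appl. Stat.* 11.
- Consul, P. C. (1974). A simple urn model dependent upon predetermined strategy. *Sankhyā B* 36.
- Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.
- Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low order interactions under unit randomized design. arXiv:2208.05553.
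- Janson, S. (2009). The probability that a random multigraph is simple. *Combin. Probab. Comput.* 18.
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Keriven, N., Bietti, A. and Vaiter, S. (2020). Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*.
- Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.
- Ma, Y. and Tresp, V. (2021). Causal inference under networked interference and intervention policy enhancement. *AISTATS*.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Ogburn, E. L., Sofrygin, O., Díaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. *JASA* 119.
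- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *JASA* 66.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Viviano, D. (2019). Policy targeting under network interference. arXiv:1906.10258.
- Wormald, N. C. (1999). Models of random regular graphs. *Surveys in Combinatorics*.
- Wu, P. and Xiao, Z. (2026). Causal mediation analysis for network data with graph neural network. arXiv:2608.13274.
- Yehudai, G., Fetaya, E., Meirom, E., Chechik, G. and Maron, H. (2021). From local structures to size generalization in graph neural networks. *ICML*.
- Zhandry, M. (2012). How to construct quantum random functions. *FOCS*.

# Supplementary Materials

## A Samplers for Analytic Networks

We use the following theorem of Nacu and Peres (2005). Let $\psi:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. Then one procedure turns independent coins of unknown bias $q\in I$ into a coin of bias $\psi(q)$, and the number $\nu$ of coins used has an exponential tail.

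On $I=[1/4,3/4]$ the tail is uniform in $q$. Indeed, $\{\nu>k\}$ depends on only $k$ coins, so $\Pr_{q'}(\nu>k)\le(1+4|q-q'|)^k\Pr_q(\nu>k)$, and $I$ is compact.

*Proof of Proposition 1.* We show by induction that each coordinate of $h^\ell/M_\ell$ has a sampler of range $\ell$ with a uniform exponential tail, for some $M_\ell\ge1$. For $\ell=0$, take $M_0=1$ and output the coordinate of $\Phi$.

Let $y$ be a preactivation in layer $\ell$, and put $R=BM_{\ell-1}$, so that $|y|\le R$. Select one term of $y$, each with probability equal to its absolute weight divided by $B$. With the remaining probability, return $0$.

- For a term of $W_1^\ell$, run the corresponding sampler at the root.
- For a term of $W_2^\ell$, draw one neighbor and run the corresponding sampler from there.
- For the bias, return $1/M_{\ell-1}$.

Multiply by the sign of the weight. The result lies in $[-1,1]$ and has mean $y/R$. It therefore yields a coin of bias $q=1/2+y/(4R)\in I$, whose cost in steps has a uniform exponential tail.

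Put $M_\ell=1+\sup_{[-R,R]}|\sigma|$ and $\psi(q)=1/2+\sigma(R(4q-2))/(2M_\ell)$. Apply the Nacu–Peres procedure to independent copies of the coin, and output $\pm1$ according to its result. The mean is $\sigma(y)/M_\ell$. Finally,
$$\Pr(Q>m)\le\Pr(\nu>k)+\Pr(\text{the first $k$ coins cost more than $m$})\le Ce^{-\lambda k}+C^ke^{-\lambda m}$$
for some $\lambda>0$. Take $k=\lfloor\delta m\rfloor$ with a small constant $\delta>0$. ∎

## B Abel Thinning

For an integer $D\ge d_0$ and $z\in[0,1]$, define weights on $\{d_0,\dots,D\}$ by $P_{d_0}(D)=z^{D-d_0}$ and
$$P_{d_0}(j)=\binom{D-d_0}{j-d_0}\Big(\frac{jz}D\Big)^{j-d_0}(1-z)\Big(1-\frac{jz}D\Big)^{D-j-1},\qquad j<D. \tag{2}$$

**Lemma 1.** *The weights (2) are the law of a random variable $J$, and $\Pr(J=j)\le e^jz^{j-d_0}$. If $\varphi$ is a polynomial of degree at most $m$, then $\mathbb E\varphi(1/J)$ is a polynomial in $z$ of degree at most $m$.*

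*Proof.* The weights are nonnegative. Abel's identity states that
$$\sum_{k=0}^r\binom rk\,y(y+kt)^{k-1}(x-kt)^{r-k}=(x+y)^r,$$
where the term $k=0$ is $x^r$. Taking $r=D-d_0$, $k=D-j$, $x=z$, $y=1-z$ and $t=z/D$ shows that they sum to one.

For $j<D$, we have $P_{d_0}(j)\le(jz)^{j-d_0}/(j-d_0)!\le e^jz^{j-d_0}$. For $j=D$, the claimed bound is immediate.

If $d_0+\ell\le j\le D$, then (2) gives
$$\frac{(j-d_0)_\ell}{j^\ell}\,P_{d_0}(j)=z^\ell\,\frac{(D-d_0)_\ell}{D^\ell}\,P_{d_0+\ell}(j).$$
The left side vanishes for $j<d_0+\ell$. Summing over $j$ yields
$$\mathbb E\,\frac{(J-d_0)_\ell}{J^\ell}=z^\ell\,\frac{(D-d_0)_\ell}{D^\ell}.$$
This also holds for $\ell>D-d_0$, when both sides are zero. Now $(j-d_0)_\ell/j^\ell=\prod_{k<\ell}(1-(d_0+k)/j)$ has degree exactly $\ell$ in $1/j$. These functions, for $\ell\le m$, span all polynomials of degree at most $m$ in $1/j$. ∎

Let $\mathcal T$ be an unfolding. Treat each node $u$ of depth less than $L$ independently, as follows.

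1. Draw $J_u$ from (2), with $D=D_u$ equal to the degree of $u$.
2. List the neighbors of $u$. Its parent, if any, comes first, followed by its children in uniformly random order.
3. Keep the first $J_u$ neighbors and cut off the remaining children.

Let $\mathcal T_z$ be the component of the root, with its marks. A retained node $u$ of depth less than $L$ has degree $J_u$ in $\mathcal T_z$. At $z=1$ nothing is cut.

Let $\mathcal A(K,\rho)$ be the set of functions $g:[0,1]\to[-1,1]$ that, for every $m\ge0$, are within $K\rho^{-m}$ in supremum norm of a polynomial of degree at most $m$. This set is convex, symmetric and compact.

**Lemma 2.** *Let $f\in\mathcal F(a)$ and fix arbitrary marks on $\mathcal T$. Then $g(z)=\mathbb Ef(\mathcal T_z)$ is within $a_m$ of a polynomial of degree at most $m$ on $[0,1]$. In particular, (EX) implies $g\in\mathcal A(K,\rho)$.*

*Proof.* Stop the sampler with output $0$ if it attempts more than $m$ steps. This changes $g$ by at most $a_m$. Condition on the sampler's internal randomness. Its output is then determined by its history, which lists the nodes of $\mathcal T$ selected and returned. There are finitely many possible complete histories.

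Fix one of them. Suppose that $u$ is selected $m_u$ times and that $b_u$ distinct children of $u$ appear. In a tree, a child is first reached from its parent, so $b_u\le m_u$. Put $\delta_u=0$ at the root and $\delta_u=1$ elsewhere.

Given the thinning, the history has probability $\prod_uJ_u^{-m_u}$ if all its nodes are retained, and zero otherwise. By independence across nodes, its overall probability is
$$\prod_{u:\,m_u\ge1}\mathbb E\left[\frac{(J_u-\delta_u)_{b_u}}{(D_u-\delta_u)_{b_u}}\,J_u^{-m_u}\right].$$
Since $b_u\le m_u$, the expression in brackets is a polynomial in $1/J_u$ of degree at most $m_u$. By Lemma 1, the product is a polynomial in $z$ of degree at most $\sum_um_u\le m$. Multiply by the output, sum over histories, and average over the internal randomness. ∎

We say that a subtree of an unfolding has a *repeat* if it contains two copies of one node.

**Lemma 3.** *For each $A\ge8$ there are $z_0\in(0,1/2]$ and $C$, depending only on $A,L,d_0$, such that for all $i$ and all $z\le z_0$,*
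$$\mathbb EA^{|\mathcal T_{i,z}|}\le C,\qquad\Pr(\mathcal T_{i,z}\text{ has a repeat})\le C\kappa(i).$$

*Proof.* We prove the first bound conditionally on all the orderings. If $M\ge1$ and $ezM\le1/2$, then Lemma 1 gives $\mathbb EM^J\le2(eM)^{d_0}$.

Suppose that $L<\infty$. Put $M_0=A$, $M_{t+1}=2A(eM_t)^{d_0}$ and $z_0=1/(2eM_L)$. A node retains at most $J$ children, whose thinned subtrees are independent of each other and of $J$. By induction, the size $s$ of the thinned subtree rooted at depth $L-t$ satisfies $\mathbb EA^s\le M_t$.

Suppose that $L=\infty$, so that $d_0=1$. Put $M=2eA$ and $z_0=1/(2eM)$. A node other than the root retains $J-1$ children, and $A\,\mathbb EM^{J-1}\le M$. Induction on a truncation depth and monotone convergence give $\mathbb EA^s\le M$ for its subtree. At the root, the bound is $A\,\mathbb EM^J\le M^2$.

For the second bound, note that the ancestors and earlier siblings of a retained node are retained. Hence $|\mathcal T_{i,z}|=s$ implies that all retained nodes have rank less than $s$. Given the orderings, this size has probability at most $CA^{-s}$. The probability of a repeat is therefore at most $C\sum_sA^{-s}\kappa_s(i)\le C\kappa(i)$. ∎

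## C Analytic Continuation

**Lemma 4.** *Let $z_0\in(0,1/2]$. There are $C$, $\theta\in(0,1)$ and a probability measure $\omega$ on $[0,z_0]$, depending only on $K,\rho,z_0$, such that*
$$|g(1)|\le C\Big(\int|g|\,d\omega\Big)^\theta\qquad\text{for all }g\in\mathcal A(K,\rho).$$
*Moreover, $\theta\ge1-2\log(4/z_0)/\log\rho$.*

*Proof.* Put $r=\sqrt\rho$. Let $E$ be the Bernstein ellipse of $[0,1]$ with parameter $r$, which is the image of $\{|w|=r\}$ under $w\mapsto1/2+(w+1/w)/4$. By Bernstein's inequality, a polynomial of degree $m$ bounded by $1$ on $[0,1]$ is bounded by $r^m$ on and inside $E$.

Let $g_m$ be the approximating polynomials of $g$. Then $|g_{m+1}-g_m|\le2K\rho^{-m}r^{m+1}$ on and inside $E$. These bounds are summable. So $g$ extends holomorphically inside $E$ and continuously to $E$, with $|g|\le C_0(K,\rho)$.

Consider the interior of $E$ with the segment $[0,z_0]$ removed, and its harmonic measure seen from the point $1$. Let $\theta\in(0,1)$ be the mass of the segment, and let $\omega$ be the normalized restriction to it. Since $\log|g|$ is subharmonic,
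$$\log|g(1)|\le\theta\int\log|g|\,d\omega+(1-\theta)\log C_0 .$$
Jensen's inequality gives the first claim.

Let $G$ be the Green function of $\mathbb C\setminus[0,z_0]$ with pole at infinity. It vanishes on $[0,z_0]$. It dominates the Green function of $\mathbb C\setminus[0,1]$, which equals $\log r$ on $E$. The maximum principle gives $1-\theta\le G(1)/\log r$. Finally, $G(1)=\log(y+\sqrt{y^2-1})$ with $y=2/z_0-1$, so $G(1)\le\log(4/z_0)$. ∎

For polynomials of a fixed degree, the inequality holds with $\theta=1$ and uniform $\omega$, by equivalence of norms. In the next two appendices, we take $A=8/(cp_*)$ and the corresponding $z_0$ from Lemma 3.

## D Error Bound of Causal Estimators

*Proof of Theorem 1.* Put $e=(\hat f-f)^2/4$. To sample $e$, run the samplers of $\hat f$ and $f$ twice each, independently, and multiply the two half-differences. This takes more than $m$ steps with probability at most $4K\rho^{-\lfloor m/4\rfloor}$. Hence $e$ satisfies (EX) with constants $4K\rho$ and $\rho^{1/4}$. Since $e\ge0$, Lemmas 2 and 4 give, for every choice of marks,
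$$e(\mathcal T_i)\le C\Big(\int\mathbb E\,e(\mathcal T_{i,z})\,d\omega(z)\Big)^\theta, \tag{3}$$
where the expectation is over the thinning only.

(i) For $H\in\mathbb H$, let $\bar e_H$ be the expectation, under i.i.d. covariates, of the maximum of $e(H)$ over all treatments of $H$. By (UP) and the chain rule, each treatment pattern on $|H|$ given nodes has conditional probability at least $p_*^{|H|}$ given $X$. Every host $j$ of $H$ therefore satisfies $\bar e_H\le p_*^{-|H|}\mathbb E\,e(\mathcal T_j)$.

Sum over the hosts and use $\bar e_H\le1$. This gives $(N_H+1)\bar e_H\le p_*^{-|H|}(n\mathcal E+1)$, and hence
$$\bar e_H\le A^{|H|}\,\frac{n\mathcal E+1}N. \tag{4}$$

In (3), take the maximum over $t$ and then the expectation over $X$. By monotonicity and Jensen's inequality, both operations may be moved inside the integral. Given a thinned tree of shape $H$ with no repeat, its covariates are i.i.d., so it contributes $\bar e_H$. A tree with a repeat contributes at most $1$. By (4) and Lemma 3, the integrand is at most $C((n\mathcal E+1)/N+\kappa(i))$.

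(ii) Let $\bar e_H$ be the maximum of $e(H)$ over all markings. Each marking has probability at least $p_*^{|H|}$ at a host, so (4) still holds. It now applies to trees with repeats as well. Insert it into (3) and use Lemma 3. ∎

## E Policy Regret Bound

*Proof of Theorem 2.* Put $g_\pi(z)=\frac1n\sum_i\mathbb E_\pi f(\mathcal T_{i,z})$. Then $g_\pi(1)=S(\pi)$, and $g_\pi\in\mathcal A(K,\rho)$ by Lemma 2 and convexity.

Let $S_H(\pi)$ be the mean of $f(H)$ under i.i.d. marks generated by $\pi$. Let $w_z(H)=\frac1n\sum_i\Pr(\mathcal T_{i,z}\cong H)$, which is determined by the graph. By Lemma 3,
$$\Big|g_\pi(z)-\sum_Hw_z(H)S_H(\pi)\Big|\le C\bar\kappa\qquad(z\le z_0). \tag{5}$$

**Small neighborhoods.** Fix $H$ with $s$ nodes, and choose $N_H$ disjoint hosts. Let $\hat S_H(\pi)$ be the average over these hosts of $Y_iW_i^\pi$, where
$$W_i^\pi=\prod_{j\in\mathcal T_i}\Big(\frac{\pi(X_j)}p\Big)^{T_j}\Big(\frac{1-\pi(X_j)}{1-p}\Big)^{1-T_j}.$$
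Put $\hat S_H=0$ if $N_H=0$. The summands are i.i.d. with mean $S_H(\pi)$. They have the envelope $V=p_*^{-s}|Y_i|$, and
$$|Y_i(W_i^\pi-W_i^{\pi'})|\le V\sum_{j\in\mathcal T_i}|\pi(X_j)-\pi'(X_j)|.$$

Under any finitely supported law, the right side has $L^2$ norm at most $s\|V\|_2\|\pi-\pi'\|_{L^2(\mu)}$. Here $\mu$ is the average of the $s$ covariate marginals after reweighting by $V^2$. By (PC), the logarithm of the covering number at radius $\varepsilon\|V\|_2$ is thus at most $v\log(es/\varepsilon)$.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected uniform deviation of an average of $k$ i.i.d. terms by $C\|V\|_2/\sqrt k$ times the uniform entropy integral. This gives
$$\mathbb E\sup_\pi|\hat S_H(\pi)-S_H(\pi)|\le Cp_*^{-s}\sqrt{\frac{vs}{N_H+1}}\le CA^s\sqrt{\frac vN}. \tag{6}$$
The bound also holds when $N_H=0$, because $|S_H|\le1$.

**Extrapolation.** Put $\hat g_\pi(z)=\sum_Hw_z(H)\hat S_H(\pi)$ and $\Delta=\sup_\pi\int|\hat g_\pi-g_\pi|\,d\omega$. Lemma 3 gives $\sum_Hw_z(H)A^{|H|}\le C$ for $z\le z_0$. Together with (5) and (6), this yields
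$$\mathbb E\Delta\le C\big(\sqrt{v/N}+\bar\kappa\big).$$

Let $\tilde g_\pi$ minimize $\int|g-\hat g_\pi|\,d\omega$ over $g\in\mathcal A(K,\rho)$. Then $(\tilde g_\pi-g_\pi)/2$ belongs to $\mathcal A(K,\rho)$ and has $L^1(\omega)$ norm at most $\Delta$. Lemma 4 gives $|\tilde g_\pi(1)-S(\pi)|\le C\Delta^\theta$ for all $\pi$.

Let $\hat\pi$ maximize $\tilde g_\pi(1)$ over $\Pi$ to within $1/N$. Its regret is at most $2C\Delta^\theta+1/N$, and Jensen's inequality proves the stated bound. The estimate for $\theta$ comes from Lemma 4, since $z_0$ does not depend on $K$ or $\rho$.

If $a_m=0$, then $g_\pi$ is a polynomial of degree at most $m$. Restricting the minimization to such polynomials gives $\theta=1$. ∎

## F Lower Bounds

**Lemma 5.** *Suppose that $f$ and $-f$ are both admissible and that $\sum_i\mathbb Ef_i^2\le1/4$ under the experiment. Let $\Gamma$ be the absolute difference in utility between treating everybody and treating nobody. Then the minimax regret is at least $\Gamma/4$.*

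*Proof.* The two laws of the data have Kullback–Leibler divergence $2\sum_i\mathbb Ef_i^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For every $\pi\in\Pi$, the regrets under $f$ and $-f$ are nonnegative and sum to $\sup_\Pi S-\inf_\Pi S\ge\Gamma$. The two expected regrets therefore sum to at least $\Gamma/2$. ∎

*Proof of Theorem 3.* We use that $(d)_m/d^m\ge1-m^2/(2d)\ge1/2$ when $d\ge m^2$.

(a) Put $\alpha=\min\{a_m,(4np^m)^{-1/2}\}$. With probability $\alpha$, draw $m$ neighbors of the root, and output $1$ if they are distinct and all treated. In every other case, output $0$. This response lies in $\mathcal F(a)$.

Since $0\le f_i\le\alpha$ and $\mathbb Ef_i\le\alpha p^m$, we have $\sum_i\mathbb Ef_i^2\le n\alpha^2p^m\le1/4$. Treating nobody gives $f_i=0$, and treating everybody gives $f_i=\alpha(d_i)_m/d_i^m$. Hence $\Gamma\ge\alpha F(m^2)/2$.

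(b) Put $q=1/(2M)$, and let $X_j$ be Bernoulli$(1-q)$. With $U_i=1-\operatorname{mean}_{j\sim i}T_jX_j$, define
$$f_i=(U_i)_+-2(U_i-q)_++(U_i-2q)_+=(q-|U_i-q|)_+ .$$
This vanishes unless $0<U_i<1/M$, which is impossible if $d_i\le M$.

Suppose that $d_i>M$. Under the experiment, $\mathbb EU_i\ge1-p\ge2/M$. Hoeffding's inequality gives $\Pr(U_i<1/M)\le e^{-M(1-p)^2/2}\le1/(4n)$. Thus $\sum_i\mathbb Ef_i^2\le1/4$.

Treating nobody gives $f_i=0$. When everybody is treated, $U_i$ has mean $q$ and variance at most $q/d_i$. So $\mathbb Ef_i\ge q-\sqrt{q/d_i}\ge q/2$ whenever $d_i\ge8M$. Hence $\Gamma\ge F(8M)/(4M)$.

(c) Let $m$ be the least odd integer with $m\ge2\log(4n)/\log D$. The condition on $D$ gives $m\le\sqrt D/2+2\le\sqrt D$.

Nodes of degree less than $D$ have response zero. The others use the following sampler. With probability $\rho^{-m}$, draw $m$ neighbors of the root, and if they are distinct, output the product of their values $T_j-p$. In every other case, output $0$.

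Products over different sets of neighbors are orthogonal under the experiment. For $d_i\ge D$, this gives
$$\mathbb Ef_i^2\le\frac{(m!)^2}{d_i^{2m}}\binom{d_i}m\le\Big(\frac m{d_i}\Big)^m\le D^{-m/2}\le\frac1{4n}.$$
Because $m$ is odd, the two constant policies differ at such a node by
$$\rho^{-m}\big((1-p)^m+p^m\big)\frac{(d_i)_m}{d_i^m}\ge(2\rho)^{-m}.$$
Hence $\Gamma\ge F(D)(2\rho)^{-m}$.

In each case, Lemma 5 completes the proof. ∎

## G Random Networks

*Proof of Proposition 2.* The configuration model pairs all half-edges uniformly at random. Let $\sum_id_i\le\bar dn$.

**Expected number of hosts.** Fix $H\in\mathbb H$ with $s\le\log n$ nodes, and suppose that $c_0^sn\ge2s$. Prescribe for each node $u$ of $H$ a degree $D_u$. This is its degree in $H$ if its depth is less than $L$, and $d_0$ otherwise. Then $D_u\le s$ and $\sum_uD_u\le(2+d_0)s$.

There are at least $\prod_u(c_0^{D_u}n/2)$ ways to place $H$ on distinct nodes with these degrees. For each placement, there are at least $\prod'D_u!$ ways to assign half-edges to the edges of $H$, where $\prod'$ runs over nodes of depth less than $L$. The required $s-1$ pairs occur with probability at least $(\bar dn)^{-(s-1)}$. A host is counted once for each rooted automorphism of $H$, hence at most $\prod'D_u!$ times. The expected number of hosts with the prescribed degrees is therefore at least
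$$n\big(c_0^{2+d_0}/(2\bar d)\big)^s .$$

If $L<\infty$, two such hosts overlap only if they are joined by a path of length at most $2L$ through nodes of degree at most $s$. Each therefore overlaps at most $s^{2L+1}$ of them, including itself. If $L=\infty$, the unfolding of a host covers its whole component, and the corresponding bound is $s$. Greedy selection gives $\mathbb EN_H\ge\eta^sn$ for a constant $\eta\in(0,1/2]$.

**Concentration.** Exchanging partners between two pairs affects at most four nodes, so it changes $N_H$ by at most $4$. Azuma's inequality for random pairings (Wormald, 1999, Theorem 2.19) then gives
$$\Pr(|N_H-\mathbb EN_H|\ge t)\le2e^{-t^2/(Cn)}.$$

Take $c=\min\{\eta^3,c_0^2\}$. We must show that $N_H+1\ge nc^s$ for all $H$, which is trivial if $nc^s\le1$. Otherwise $s\le\log n$, $\eta^sn\ge n^{2/3}$, and $c_0^sn\ge\sqrt n\ge2s$ for large $n$. There are at most $4^s$ rooted trees of size $s$, so only $O(n^2)$ trees need to be considered. By a union bound, with probability tending to one they all satisfy $N_H\ge\eta^sn/2\ge c^sn$. Hence $N\ge n$.

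**Cycles.** Reveal the pairing while exploring the nodes of $\mathcal T_i$ of rank at most $s$. This forms at most $2^s$ pairs. A first repeat requires a half-edge to be paired with one of the at most $2^sd_{\max}$ half-edges of discovered nodes.

If $2^{s+2}\le n$, at least $n/2$ partners are available at each step. Thus $\mathbb E\kappa_s(i)\le2\cdot4^sd_{\max}/n$. For larger $s$ and $n\ge8$, this bound exceeds $1$ and holds trivially. Summing with weights $8^{-s}$ gives $\mathbb E\kappa(i)\le2d_{\max}/n$. ∎
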